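# A combination technique on scenario trees for multistage optimal control of random PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems in which a new control is chosen each time new random data of a linear PDE are observed. Their standard discretization, a scenario tree, grows exponentially with the number $T$ of stages. We construct a combination technique that solves independent convex problems on small trees with positive weights, and adds their minimizers with signed coefficients. We assume bounded data, Hilbert–Schmidt solution operators, convex analytic costs, unconstrained controls, and a spatial solver whose work exponent is less than twice its order. The method is then an unbiased estimator of the optimal first control, and it reaches a root mean square error $\varepsilon$ with expected work $O(\varepsilon^{-2})$. The noise may be large and dependent across stages. Under a stability condition the constant is independent of $T$. This condition holds for the implicit Euler heat equation with distributed control, for every regularization parameter. If the noise is moreover stagewise independent, analytic and weak enough, a deterministic variant has, up to a constant, the size of one deterministic control problem. Finally, the signs are necessary: over long horizons, convex combinations of minimizers on cost-independent trees require $\exp(c\log^2(1/\varepsilon))$ scenarios.

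## 1. Introduction

This work concerns Optimal Control Problems (OCPs) for random Partial Differential Equations (PDEs) in which the uncertainty is revealed over time and the controller may react to it. Most of the numerical analysis of OCPs under uncertainty deals with a single control, fixed before anything is observed. Multistage problems are widely regarded as intractable [20].

Given a stochastic process $\zeta_1,\zeta_2,\dots$ and an initial state $y_0$, we consider

$$
\begin{cases}
\displaystyle\min\ \mathbb E\Big[\sum_{t=1}^{T}F_t(y_t)+\frac\nu2\|u_{t-1}\|_U^2\Big],\\
y_t=S_t(y_{t-1}+Bu_{t-1}+\phi_t),\qquad t=1,\dots,T,\\
u_t\ \text{depends only on }\zeta_1,\dots,\zeta_t .
\end{cases}\tag{1.1}
$$

The operator $S_t$, the source $\phi_t$ and the convex cost $F_t$ depend on $\zeta_1,\dots,\zeta_t$. Typically, $S_t$ is a time step of a parabolic equation with a random coefficient. We seek the optimal first control $u_0$. The later ones are found by restarting from the current state.

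The usual discretization replaces each conditional expectation by a quadrature formula with positive weights, which produces a scenario tree. For Monte Carlo trees, the number of scenarios is a power of $1/\varepsilon$ whose exponent grows linearly with $T$ [18, 20]. The bounds for dynamic stochastic approximation behave in the same way [11]. Sparse grids are no direct remedy, since a negative weight destroys the convexity of the tree problem.

Other methods weaken the dependence on $T$. Online mirror descent costs $e^{C/\varepsilon^2}$ per stage for general convex costs, and has an accelerated variant for smooth ones [23]. The cutting-plane bound of [12] is polynomial in $T$ but exponential in the state dimension. At fixed depth, nested expectations with smooth finite-dimensional nonlinearities can be estimated at cost $O(\varepsilon^{-2})$ [21, 22]. The work [21] covers finite-dimensional linear-quadratic control, and sets as a goal black-box methods for multistage optimization whose exponent does not depend on $T$. For discounted problems with finitely many actions, sparse sampling is quasi-polynomial [9], multilevel fixed-point iterations are polynomial with a problem-dependent exponent [1], and entropy regularization allows $\widetilde O(\varepsilon^{-4})$ [6]; see [4] for higher-order refinements. To our knowledge, no bound $O(\varepsilon^{-2})$ uniform in $T$ was known for nonquadratic problems with continuous high-dimensional controls.

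Our starting point is the Combination Technique (CT) of Nobile and Vanzan [16], which builds on [5, 7]. For a single-stage OCP, they keep all quadrature weights positive and put the signs on the minimizers. Their complexity analysis assumes a product decay of the mixed differences. A multilevel version is analysed in [17] for the linear-quadratic case.

We show that this principle removes the curse of the horizon from (1.1). Under the assumptions of Section 2, we prove the following.

1. A randomized CT is unbiased, with finite variance and finite expected work. Accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-2})$, including the spatial discretization and the optimization. Under a stability condition, the constant does not depend on $T$ (Theorems 1 and 2).
2. For stable problems with weak, analytic, stagewise independent noise, the tensor product CT of [16] converges at the rate of the spatial solver. The noise threshold does not depend on $T$ (Theorem 4).
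3. No tree chosen independently of the cost, and no convex combination of minimizers on such trees, converges algebraically uniformly in $T$ (Theorem 5).

The main difficulty is that the stages need not carry decreasing amounts of noise. We therefore index the mixed differences by finite rooted trees instead of multi-indices. The resulting expansion is a Newton interpolation series for the Bellman operator, in the form of Kergin [10, 15], whose nodes are *independent random* coarse approximations. Independence makes the series converge although any single node may be inaccurate.

We also use the randomized telescoping of Rhee and Glynn [19], applied to single-stage minimizers in [3]. Related ideas are unbiased Taylor estimators [2] and branching representations of semilinear PDEs [8]. The latter require a short horizon or a small nonlinearity.

Section 2 states the assumptions and Section 3 defines the CT. Section 4 constructs the index sets and gives the complexity results. Section 5 verifies the assumptions for a model problem and states the lower bound. The proofs are in the Appendix.

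## 2. Problem setting

Let $H$ and $U$ be separable real Hilbert spaces, $B\in\mathcal L(U,H)$, $\nu>0$ and $P:=BB^*/\nu$. In the complexification $H_{\mathbb C}$ we use the convex open sets

$$
\Sigma(r)=\{x:\|\operatorname{Im}x\|<r\},\qquad
\mathcal O(R,r)=\{x+z:\ x\in H,\ \|x\|\le R,\ \|z\|<r\}.
$$

The $\zeta_t$ take values in a Polish space. A *history* is a finite sequence $v=(\zeta_1,\dots,\zeta_t)$, of length $|v|=t$. Given $v$, we can sample the next history $w=(v,\zeta_{t+1})$ from its conditional law, whose expectation is denoted by $\mathbb E_v$. The data at $w$ are $S_w\in\mathcal L(H)$, $\phi_w\in H$ and $F_w:H\to\mathbb R$.

On the spatial level $\alpha\in\mathbb N_+$, the operator $S_w$ is replaced by $S_w^\alpha$. The value $\alpha=\infty$ stands for the exact problem and is omitted. For $|w|>T$ we set all data to zero and continue the process arbitrarily.

**Assumption 1 (Regularity).** There are $a,L,L_0,r_0>0$ and $d_S\ge1$ such that the following holds for all $w$ and all $\alpha,\alpha'\le\infty$.

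(i) $\|S^\alpha_w\|\le a$, $\|S_w^\alpha\|_{\rm HS}^2\le d_S$, and $\|y_0\|,\|\phi_w\|\le L_0$.

(ii) $F_w$ is convex and differentiable, with $F_w(0)=0$ and $\|\nabla F_w(0)\|\le L_0$. The map $f_w^\alpha:=\nabla F_w\circ S_w^\alpha$ extends holomorphically to $\Sigma(r_0)$, where
$$\|f_w^\alpha(x)-f_w^{\alpha'}(x')\|\le L\|S_w^\alpha x-S_w^{\alpha'}x'\|.$$

(iii) $S_w^\alpha$, $\phi_w$ and $f_w^\alpha$ are strongly measurable in $w$, the last one for uniform convergence on bounded sets.

No regularity with respect to $\zeta$ is required.

**Assumption 2 (Spatial discretization).** There are $C_0$ and rates $0<\widetilde\gamma<2\widetilde r$ such that $\|S_w^\alpha-S_w\|\le C_02^{-\widetilde r\alpha}$. One sample costs at most $C_0$. One state step and one adjoint step on level $\alpha$, with the associated vector operations, cost at most $C_02^{\widetilde\gamma\alpha}$.

For $c\ge0$, let $\vartheta(c)$ be the supremum of $\|(I+PG)^{-1}\|$ over the self-adjoint operators $0\le G\le cI$. If $P$ is a multiple of the identity, then $\vartheta(c)=1$. In general, setting $Q=P^{1/2}G^{1/2}$, the identity $(I+PG)^{-1}=I-P^{1/2}(I+QQ^*)^{-1}QG^{1/2}$ gives

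$$1\le\vartheta(c)\le1+\tfrac12\sqrt{c\|P\|}.\tag{2.1}$$

**Assumption 3 (Stability).** It holds $a<1$ and $a\,\vartheta(L_1)<1$, where $L_1:=a^2L/(1-a^2)$.

We call a constant *admissible* if it depends only on $a,L,L_0,r_0,\|B\|,\nu,C_0,\widetilde r,\widetilde\gamma$ and $T$. **Under Assumption 3, an admissible constant may depend on $a\vartheta(L_1)$, but not on $T$.** It never depends on $d_S$ or on the law of the process.

**Example 1.** Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope, and $H=U=L^2(\mathcal D)$. For a fixed time step $\Delta t$ and homogeneous Dirichlet conditions, set

$$S_w=\big(I-\Delta t\operatorname{div}(\kappa_w\nabla\,\cdot)\big)^{-1},\qquad B=\Delta t\,I .$$

Here $\kappa_w\ge\kappa_{\min}>0$ is uniformly bounded in $W^{1,\infty}(\mathcal D)$. Up to an additive constant, the cost is

$$F_w(y)=\tfrac12\|y-y_{d,w}\|^2+\int_{\mathcal D}\varphi(y)\,dx .$$

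The function $\varphi$ is convex on $\mathbb R$, and holomorphic with bounded $\varphi''$ in a strip $|\operatorname{Im}s|<s_0$. Two instances are $\varphi=0$ and the soft upper bound $\varphi(s)=\log(1+e^{s-\bar s})$. All data are strongly measurable, and $\phi_w,y_{d,w}$ are uniformly bounded in $H$. We define $S_w^\alpha$ by linear finite elements on nested quasi-uniform meshes of width proportional to $2^{-\alpha}$.

## 3. Combination technique

A *scenario tree* at a history $v$ is either empty, or a finite list of triples $(p_k,w_k,\mathcal T_k)$. The weights $p_k>0$ sum to one, $w_k$ extends $v$ by one stage, and $\mathcal T_k$ is a scenario tree at $w_k$.

A nonempty tree $\mathcal T$ at the empty history discretizes (1.1), with one control for each nonterminal node. The discrete problem is $\nu$-strongly convex in the norm weighted by the node probabilities. We denote by $u^\alpha(\mathcal T)$ its optimal control at the root.

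We need three constructions.

- $[w,\mathcal T]$ is the tree with the single branch $(1,w,\mathcal T)$.
- A convex combination $\sum_l\lambda_l\mathcal T_l$ of nonempty trees at the same history joins their lists, after multiplying the weights of the $l$-th list by $\lambda_l$.
- A *pilot* of depth $m$ at $v$ is a Monte Carlo tree with $m$ stages, in which every nonterminal node has $n$ independent children of weight $1/n$.

The integers $m\ge1$ and $n\ge2$ will not depend on the target accuracy.

A *pattern* $\tau$ is a finite rooted ordered tree. It has $|\tau|$ edges, and its vertex $i$ has $k_i$ children. The nonroot vertices without children are the *leaves*, and their number is $\ell(\tau)$. All other vertices, including the root $o$, are *interior*. Given $\tau$, we draw the following objects, each with fresh randomness.

- The root has the empty history $v_o$. For each interior child $j$ of $i$, we sample a next history $v_j$ given $v_i$.
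- For each interior $i$, we draw $k_i+1$ pilots of depth $m$ at $v_i$: one pilot $\mathcal P_j$ for each child $j$, and one more. Their convex combination, with weights uniform on the simplex, is called $\overline{\mathcal P}_i$.
- For each leaf $j$ with parent $i$, we draw a pilot $\mathcal P_j^+$ of depth $m+1$ at $v_i$.

Attach a switch $b_j\in\{0,1\}$ to each leaf. For a step $0<h<1/(1+|\tau|)$, define scenario trees from the leaves upwards by

$$
\mathcal T_i=(1-k_ih)\,\overline{\mathcal P}_i+h\sum_{j\text{ child of }i}\mathcal X_j,\qquad
\mathcal X_j=\begin{cases}
\mathcal P_j,& j\text{ a leaf},\ b_j=0,\\
\mathcal P_j^+,& j\text{ a leaf},\ b_j=1,\\
[v_j,\mathcal T_j],& j\text{ interior}.
\end{cases}\tag{3.1}
$$

All their weights are almost surely positive. For a parameter $\eta\in(0,1)$, the stochastic surplus is

$$
\Delta^{\rm stoc}[u^{\alpha,\tau}]=\frac{h^{-|\tau|}}{\prod_ik_i!}\sum_{\mathbf b\in\{0,1\}^{\ell(\tau)}}(-1)^{\ell(\tau)-|\mathbf b|}\,u^\alpha\big(\mathcal T_o(\mathbf b,h)\big),
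\qquad h=2^{-\widetilde r\alpha}\Big(\frac{\eta}{1+|\tau|}\Big)^{1+|\tau|}.\tag{3.2}
$$

Exact minimization is not needed. In (3.2), each minimizer is understood to be computed within the tolerance $h^{1+|\tau|}$, by a prescribed number of gradient steps started at zero. The mixed surplus is

$$\boldsymbol\Delta[u^{\alpha,\tau}]=\Delta^{\rm stoc}[u^{\alpha,\tau}]-\Delta^{\rm stoc}[u^{\alpha-1,\tau}],$$

where both terms use the same random objects and $\Delta^{\rm stoc}[u^{0,\tau}]:=0$.

**Remark 1 (Nonintrusiveness).** The trees and the coefficients depend only on the samples and on the constants in the assumptions. The convex problems in (3.2) are thus known beforehand and can be solved in parallel.

**Remark 2 (Tensor product trees).** Suppose that the $\zeta_t$ are independent and uniform on $[-1,1]^{N_0}$. A multi-index $\boldsymbol\beta\in\mathbb N_+^T$ defines the tree that uses the tensor Gauss–Legendre rule with $\beta_t^{N_0}$ nodes at stage $t$. Let $u^{\alpha,\boldsymbol\beta}$ be its exact root control. The surplus of [16] is

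$$\boldsymbol\Delta[u^{\alpha,\boldsymbol\beta}]=\sum_{\mathbf j\in\{0,1\}^{1+T}}(-1)^{|\mathbf j|}u^{(\alpha,\boldsymbol\beta)-\mathbf j},$$

where terms with a zero index vanish. We can control these surpluses for weak noise. The patterns require no such restriction.

## 4. Construction of the index set

As in [7, 16], each surplus has an error contribution and a work contribution. We set $\Delta E_{\alpha,\tau}:=(\mathbb E\|\boldsymbol\Delta[u^{\alpha,\tau}]\|^2)^{1/2}$, and we let $\Delta W_{\alpha,\tau}$ be the work for one realization, in exact arithmetic.

### 4.1. An a-priori construction

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is an admissible $\rho\in[1/2,1)$ with the following property. For every $\sigma\in(0,1]$ with $\rho(1+\sqrt\sigma)^2<1$, there are $m,\eta,C$, depending only on $\sigma$ and on admissible constants, and $n\le Cd_S$, such that*

$$\Delta E_{\alpha,\tau}\le C\,2^{-\widetilde r\alpha}(1+|\tau|)\,\rho^{|\tau|}\sigma^{\ell(\tau)},\tag{4.1}$$

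$$\Delta W_{\alpha,\tau}\le C\,d_S^{m+1}\,\alpha2^{\widetilde\gamma\alpha}(1+|\tau|)^4\,2^{\ell(\tau)}.\tag{4.2}$$

*Moreover, $u_0=\sum_{\alpha,\tau}\mathbb E\,\boldsymbol\Delta[u^{\alpha,\tau}]$, with absolute convergence in $U$.*

Only the leaves are exponentially expensive, and each of them gains a factor $\sigma$ that we may choose. We use this to sample the indices. Set

$$
\omega=\frac{(1-\sqrt\rho)^2}8,\qquad q_k=\rho\,\omega^{k-1}\ \ (k\ge1),\qquad q_0=1-\frac\rho{1-\omega},\qquad\sigma=\frac{q_0\omega}\rho .
$$

Then $0<\sigma\le1$ and

$$\sqrt\rho\,\big(1+\sqrt{2\sigma}\big)\le\tfrac12(1+\sqrt\rho)<1,\tag{4.3}$$

so Theorem 1 applies. The offspring law $(q_k)$ has mean $\rho/(1-\omega)^2<1$. Its Galton–Watson tree is therefore almost surely finite, and equals $\tau$ with probability $p_\tau=\prod_iq_{k_i}$. Let $p_\alpha$ be the probability on $\mathbb N_+$ proportional to $2^{-(\widetilde r+\widetilde\gamma/2)\alpha}$.

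The CT approximation draws $N$ independent pairs $(\alpha_l,\tau_l)$ with law $p_\alpha p_\tau$, computes their surpluses independently, and returns

$$\mathcal M_N=\frac1N\sum_{l=1}^N\frac{\boldsymbol\Delta[u^{\alpha_l,\tau_l}]}{p_{\alpha_l}\,p_{\tau_l}}.\tag{4.4}$$

### 4.2. Complexity analysis

**Theorem 2.** *Under Assumptions 1 and 2, there are admissible constants $C$ and $m$ such that*

$$
\mathbb E\mathcal M_N=u_0,\qquad\mathbb E\|\mathcal M_N-u_0\|_U^2\le\frac CN,\qquad\mathbb E\,{\rm Work}[\mathcal M_N]\le C\,d_S^{m+1}N .
$$

*A root mean square error $\varepsilon\le1$ is thus reached with expected work $O(\varepsilon^{-2})$. Under Assumption 3, the constant is independent of $T$.*

The exponent 2 is optimal for methods that access the law only by sampling (Remark 3). If $H$ is finite-dimensional, one can take $d_S=\max\{1,a^2\dim H\}$, so the number of samples is polynomial in the dimension.

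**Corollary 3.** *Under Assumptions 1–3, for every $\varepsilon\in(0,1]$ there is a randomized feedback policy whose expected cost in (1.1) is within $\varepsilon T$ of the optimum. Its expected work per stage is at most $Cd_S^{m+1}/\varepsilon$, with $C$ and $m$ independent of $T$.*

For smooth and weak noise, the Monte Carlo rate can be beaten.

**Assumption 4 (Analytic noise of amplitude $\varsigma\le1$).** The $\zeta_t$ are independent and uniform on $[-1,1]^{N_0}$. The data of stage $t$ are the values at $z=\varsigma\zeta_t$ of families that satisfy Assumptions 1–3 for $z\in[-1,1]^{N_0}$. For every $R$ there are $r_R,C_R>0$, independent of $t$ and $\alpha$, with the following property. The maps $S_t^\alpha(z)$, $\phi_t(z)$ and $f_t^\alpha(z,x)$ extend holomorphically to $|z|_\infty<r_R$, $x\in\mathcal O(R,r_0/2)$. On this set they are bounded by $C_R$, and differ from their exact counterparts by at most $C_R2^{-\widetilde r\alpha}$.

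Following the work model of [16], we define the *size* of a tree problem as its number of nodes times $2^{\widetilde\gamma\alpha}$. Let $t(\boldsymbol\beta)$ be the last stage with $\beta_t>1$, and $t(\mathbf 1)=0$.

**Theorem 4.** *Under Assumption 4 there are $\varsigma_0,C,C_1>0$ and $\bar\rho<1$, independent of $T$, such that for $0<\varsigma\le\varsigma_0$*

$$
\|\boldsymbol\Delta[u^{\alpha,\boldsymbol\beta}]\|_U\le C2^{-\widetilde r\alpha}e_{\boldsymbol\beta},\qquad e_{\boldsymbol\beta}:=\bar\rho^{\,t(\boldsymbol\beta)}\prod_{t=1}^T(C_1\varsigma)^{2(\beta_t-1)}.\tag{4.5}
$$

*For every $\varepsilon\in(0,1]$ there is an explicit finite set $\mathcal I$ with $\|u_0-\sum_{\mathcal I}\boldsymbol\Delta[u^{\alpha,\boldsymbol\beta}]\|_U\le\varepsilon$, such that the problems involved have total size at most $CT\varepsilon^{-\widetilde\gamma/\widetilde r}$.*

Up to a constant, this is the size of a single deterministic $T$-stage OCP on the level where $2^{-\widetilde r\alpha}\approx\varepsilon$.

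## 5. Discussion

### 5.1. Validity of the assumptions

Consider Example 1, and let $\lambda_j\ge cj^{2/d}$ be the Dirichlet eigenvalues of the Laplacian. By the min-max principle, the $j$-th eigenvalue of the nonnegative operator $S_w^\alpha$ is at most $(1+\Delta t\,\kappa_{\min}\lambda_j)^{-1}$. This gives $a<1$ and, since $d\le3$, a finite $d_S$.

Elliptic regularity and the Aubin–Nitsche argument give $\widetilde r=2$. With exact assembly and a solver of linear cost, $\widetilde\gamma=d<2\widetilde r$.

The embedding $H^2\subset L^\infty$ and an inverse estimate yield $\|S_w^\alpha\|_{L^2\to L^\infty}\le C_\infty$, uniformly in $w$ and $\alpha$. Hence

$$f_w^\alpha(x)=S_w^\alpha x-y_{d,w}+\varphi'(S_w^\alpha x)$$

satisfies Assumption 1 with $r_0=s_0/C_\infty$ and $L=1+\sup|\varphi''|$.

Since $P$ is a multiple of the identity, Assumption 3 holds for every $\nu>0$ and every contrast of the coefficient. For any other bounded $B$, such as a local control, Theorem 2 applies at each fixed $T$. By (2.1), it is uniform in $T$ when $\nu$ is large enough.

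Finally, let $\kappa(z)=\exp(\sum_{j\le N_0}z_j\psi_j)$ with $\psi_j\in W^{1,\infty}$, and let the source and the target be deterministic. For small complex $z$, coercivity and $H^2$ regularity persist by perturbation, and so do the finite element estimates above. Cauchy's estimate then gives $\|S^\alpha(z)-S^\alpha(0)\|_{L^2\to L^\infty}\le C|z|$. Thus $|\operatorname{Im}S^\alpha(z)x|<s_0$ for $x\in\mathcal O(R,r_0/2)$ and $z$ small, and Assumption 4 follows.

### 5.2. Negative coefficients are necessary

Let the $\zeta_t$ be independent and uniform on $[0,1)$, and consider the scalar problems

$$H=U=\mathbb R,\quad B=\nu=y_0=1,\quad S_t=\tfrac12,\quad\phi_t=0,\quad F_t(y)=\tfrac12\,\xi_t(\zeta_t)\,y^2,\tag{5.1}$$

where the $\xi_t:[0,1)\to\{1,3\}$ are step functions. They satisfy Assumptions 1–3 with common constants. So one signed rule (4.4) solves all of them with work $O(\varepsilon^{-2})$, uniformly in $T$. Let $W(\mathcal T)$ be the number of scenarios of $\mathcal T$, that is, of its terminal nodes.

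**Theorem 5.** *Let $(c_k,\mathcal T_k)_k$ be a finite, possibly random, family whose law does not depend on $\xi$. Suppose that $c_k\ge0$, $\sum_kc_k=1$ and $\mathbb E\sum_kc_kW(\mathcal T_k)\le W$. Then*

$$\sup_\xi\ \mathbb E\Big|\sum_kc_k\,u(\mathcal T_k)-u_0\Big|\ge\tfrac18\,16^{-s}\,W^{-1/s},\qquad s=1,\dots,T .$$

*Accuracy $\varepsilon$ on the class (5.1) therefore requires $W\ge c_T\varepsilon^{-T}$. For small $\varepsilon$ and $T\ge\log(1/\varepsilon)$, it requires $W\ge\exp(c\log^2(1/\varepsilon))$ with an absolute $c>0$.*

The bound of [18] concerns Monte Carlo trees. Theorem 5 allows arbitrary nodes, weights and shapes.

**Remark 3 (Optimality of the exponent).** Take $T=1$ in (5.1), with an unknown law under which $\xi_1(\zeta_1)=3$ has probability $\frac12\pm32\varepsilon$. The two optimal controls differ by at least $8\varepsilon$. An estimator with root mean square error $\varepsilon$ distinguishes the two laws with error probability at most $1/16$. By Wald's bound for sequential tests, this takes $c\varepsilon^{-2}$ samples on average.

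## 6. Conclusions

We have shown that signed combinations of minimizers of small convex problems solve a class of multistage OCPs at the Monte Carlo rate, uniformly in the horizon for stable problems. On the same class, positive cost-independent discretizations have no algebraic rate that is uniform in the horizon.

The results have clear limits. They need analytic costs, so pointwise constraints and nonsmooth risk measures are excluded. The time step is fixed, and the constants deteriorate quickly as the stability margin closes. The coefficients in (3.2) are large: their logarithm is $O(\alpha(1+|\tau|)^3)$, which has finite mean but may call for extended precision. We report no numerical experiments and make no claim of practical efficiency.

## 7. Appendix

### 7.1. The Bellman maps and auxiliary lemmas

Let $g$ be the Lipschitz gradient of a convex function $V$ on $H$, and set $J_g=(I+Pg)^{-1}$ and $Y_g=g\circ J_g$. The minimizer of $u\mapsto\frac\nu2\|u\|^2+V(y+Bu)$ is $-\nu^{-1}B^*Y_g(y)$. The minimum is convex in $y$, with gradient $Y_g$. Define

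$$
\Phi_w^\alpha(g)(x)=(S_w^\alpha)^*\Big[f_w^\alpha(x+\phi_w)+Y_g\big(S_w^\alpha(x+\phi_w)\big)\Big],\qquad\Psi(g)=-\nu^{-1}B^*Y_g(y_0).
$$

Let $g_v^\alpha$ be the gradient of the expected cost-to-go after the history $v$, as a function of $y+Bu$. Dynamic programming gives

$$g_v^\alpha=\mathbb E_v\Phi_w^\alpha(g_w^\alpha),\qquad g_v^\alpha=0\ \text{ for }|v|\ge T,\qquad u_0=\Psi(g_\emptyset).\tag{7.1}$$

On scenario trees it gives

$$g^\alpha(\mathcal T)=\sum_kp_k\Phi^\alpha_{w_k}\big(g^\alpha(\mathcal T_k)\big),\qquad u^\alpha(\mathcal T)=\Psi\big(g^\alpha(\mathcal T)\big),\tag{7.2}$$

with the value zero on the empty tree. In particular, $g^\alpha$ is affine under convex combinations of trees.

**Lemma 6.** *Under Assumptions 1 and 2, there are complex Banach spaces $X_t$, convex sets $\mathcal K_t\subset X_t$, and admissible constants $\rho\in[1/2,1)$, $\varepsilon_0\in(0,1]$, $M\ge1$ with the following properties. The set $\mathcal K_t$ is bounded by $M$, and contains $0$ and all $g_v^\alpha$ with $|v|=t$. Let $\mathcal N_t$ be its open $\varepsilon_0$-neighbourhood. For $|w|=t+1$ and $\alpha\le\infty$:*

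*(a) $\Phi_w^\alpha(\mathcal K_{t+1})\subset\mathcal K_t$. The maps $\Phi_w^\alpha:\mathcal N_{t+1}\to X_t$ and $\Psi:\mathcal N_0\to U_{\mathbb C}$ are well defined, holomorphic and bounded by $M$.*

*(b) $\|D\Phi_w^\alpha\|\le\rho$ on $\mathcal K_{t+1}$.*

*(c) $\|\Phi_w^\alpha-\Phi_w\|\le M2^{-\widetilde r\alpha}$ on $\mathcal N_{t+1}$.*

*(d) If $(w_i,g_i)$ are i.i.d. with $g_i\in\mathcal K_{t+1}$, and $Z_i=\Phi^\alpha_{w_i}(g_i)$, then $\mathbb E\|\frac1n\sum_{i\le n}Z_i-\mathbb EZ_1\|\le M\sqrt{d_S/n}$.*

*Proof.* For $c=(c_0,c_1,c_2)$, let $\mathcal K(c,r)$ consist of the holomorphic maps $g:\Sigma(r)\to H_{\mathbb C}$ such that

- $\|g(0)\|\le c_0$;
- $g|_H$ is the $c_1$-Lipschitz gradient of a convex function;
- $g'$ is $c_2$-Lipschitz on $\Sigma(r)$.

This set contains zero, and is stable under convex combinations and expectations. By restriction, it is a bounded subset of the space $X(R,r)$ of bounded holomorphic maps $\mathcal O(R,r)\to H_{\mathbb C}$, with the supremum norm.

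*Step 1: the resolvent.* Write $\vartheta=\vartheta(c_1)$, take $\theta>\vartheta$, and suppose that

$$\|P\|c_2r\le\vartheta^{-1}-\theta^{-1}.\tag{7.3}$$

Let $g\in\mathcal K(c,r)$, and let $G$ be the mean of $g'$ over a segment in $\Sigma(r)$, possibly a point. Then $G$ is within $c_2r$ of the mean over the real part of that segment, which lies between $0$ and $c_1I$. A Neumann series bounds both $(I+PG)^{-1}$ and $(I+GP)^{-1}$ by $\theta$. Hence $I+Pg$ is injective on $\Sigma(r)$, and its inverse $J_g$ is holomorphic and $\theta$-Lipschitz.

The range of $I+Pg$ contains $\Sigma(r/\theta)$. Indeed, for $y$ in this strip set $x_0=J_g(\operatorname{Re}y)$, and consider

$$x\mapsto x-(I+Pg'(x_0))^{-1}\big(x+Pg(x)-y\big).$$

This map is $(1-\vartheta/\theta)$-Lipschitz for $\|x-x_0\|<r$, and it moves $x_0$ by at most $\vartheta\|\operatorname{Im}y\|$. It therefore has a fixed point in the closed ball of radius $\theta\|\operatorname{Im}y\|$ about $x_0$.

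*Step 2: invariance.* We have $Y_g'(y)=G(I+PG)^{-1}$ with $G=g'(J_g(y))$. For real $y$, this operator lies between $0$ and $c_1I$. The identity

$$G_1(I+PG_1)^{-1}-G_2(I+PG_2)^{-1}=(I+G_1P)^{-1}(G_1-G_2)(I+PG_2)^{-1}$$

shows that $Y_g'$ is $\theta^3c_2$-Lipschitz on $\Sigma(r/\theta)$. Since $J_g(0)=-PY_g(0)$, we have $(I+GP)Y_g(0)=g(0)$ for a segment mean $G$. Thus $\|Y_g(0)\|\le\theta c_0$ and $\|J_g(0)\|\le\theta\|P\|c_0$.

Now suppose that

$$r'\le r_0/4,\qquad a\theta r'<r,\qquad R\ge a\theta(R'+L_0)+\theta\|P\|c_0.\tag{7.4}$$

The derivative of $(S_w^\alpha)^*f_w^\alpha$ is bounded by $a^2L$ on $\Sigma(r_0)$. Applying Cauchy's estimate to it, we obtain $\Phi_w^\alpha(g)\in\mathcal K(c',r')$, where

$$
c_0'=a\theta c_0+aL_0(1+aL+ac_1),\qquad c_1'=a^2(L+c_1),\qquad c_2'=\frac{2a^2L}{r_0}+(a\theta)^3c_2.\tag{7.5}
$$

*Step 3: complex perturbations.* Choose $s$ midway between $ar'$ and $r/\theta$. Set $\mu=r-\theta s$ and $\mathcal Z=\mathcal O(a(R'+L_0),s)$. Then $S_w^\alpha(x+\phi_w)\in\mathcal Z$ for $x\in\mathcal O(R',r')$, and $J_g(\mathcal Z)\subset\mathcal O(R,r-\mu)$.

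Take $\varepsilon_0$ with $\theta\|P\|\varepsilon_0\le\mu/4$, and let $\tilde g=g+e$ with $\|e\|_{X(R,r)}<\varepsilon_0$. On the convex set $\mathcal O(R,r-\mu/2)$ we have $\|e'\|\le2\varepsilon_0/\mu$. Hence $I+P\tilde g$ is injective there, with a $2\theta$-Lipschitz inverse. For $y\in\mathcal Z$, the map $x\mapsto J_g(y-Pe(x))$ is a contraction of the closed ball of radius $\mu/4$ about $J_g(y)$.

Consequently, $x+P\tilde g(x)=y$ has exactly one solution $J_{\tilde g}(y)$ in $\mathcal O(R,r-\mu/2)$, which does not depend on the splitting of $\tilde g$. By the implicit function theorem, $Y_{\tilde g}(y)$ is jointly holomorphic in $(\tilde g,y)$. It is uniformly bounded, and uniformly Lipschitz in $y\in\mathcal Z$. Thus $\Phi_w^\alpha$ extends to a bounded holomorphic map with values in $X(R',r')$, and Assumptions 1 and 2 give (c).

The same argument applies to $\Psi$, with $y_0$ in place of $\mathcal Z$, if $R\ge\theta(L_0+\|P\|c_0)$. For $g\in\mathcal K(c,r)$, the derivative of $Y_g(y)$ in the direction $e$ is $(I+g'(x)P)^{-1}e(x)$, with $x=J_g(y)$. Therefore $\|D\Phi_w^\alpha(g)\|\le a\theta$.

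*Step 4: the parameters.* Under Assumption 3, take $\theta$ midway between $\vartheta(L_1)$ and $1/a$. Then (7.5) has a fixed point with $c_1=L_1$. All the conditions above hold with $r=r'$ small and $R=R'$ large. We use the same $X_t$ and $\mathcal K_t$ at every stage, and $\rho=\max\{a\theta,1/2\}$. Nothing depends on $T$.

Without Assumption 3, start from $c=0$ at stage $T$ and take $\theta=2\vartheta(c_1)$ at each stage. Determine $c$ and $r$ backwards in $t$, and then $R$ forwards. Let $\Lambda$ be the largest value of $a\theta$. Multiplying the norm of $X_t$ by $(1+2\Lambda)^t$ gives (b) with $\rho=1/2$. After stage $T$ the maps vanish, and we keep the spaces of stage $T$.

*Step 5: proof of (d).* We have $Z_i=S_i^*\psi_i$, where $S_i=S_{w_i}^\alpha$, $\|\psi_i\|\le C$ and $\|\psi_i(x)-\psi_i(x')\|\le C\|S_i(x-x')\|$ on $\mathcal O(R',r')$. Let $\gamma_i$ be independent standard Gaussians. Symmetrization [13] gives

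$$
\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le\sqrt{2\pi}\ \mathbb E\sup_{x\in\mathcal O(R',r'),\,\|z\|\le1}\ \sum_i\gamma_i\operatorname{Re}\langle\psi_i(x),S_iz\rangle .
$$

Given the $(w_i,g_i)$, the increments of this Gaussian process have variance at most

$$2C^2\sum_i\big(\|S_i(x-x')\|^2+\|S_i(z-z')\|^2\big).$$

This is the increment variance of $\sqrt2C\operatorname{Re}(\langle\Gamma,x\rangle+\langle\Gamma',z\rangle)$, where $\Gamma,\Gamma'$ are independent centred Gaussian vectors in the real space $H_{\mathbb C}\cong H\times H$ with covariance $\sum_iS_i^*S_i$. By the Sudakov–Fernique inequality [14], a centred Gaussian process with smaller increments has a smaller expected supremum. Since $\mathbb E\|\Gamma\|^2\le2nd_S$, assertion (d) follows. ∎

Stage indices are omitted from now on.

**Lemma 7.** *Every scenario tree satisfies $\|g^\alpha(\mathcal T)-g(\mathcal T)\|\le M(1-\rho)^{-1}2^{-\widetilde r\alpha}$. A pilot $\mathcal P$ of depth $m$ or $m+1$ at $v$ satisfies, for all $\alpha\le\infty$,*

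$$\mathbb E\|g^\alpha(\mathcal P)-g_v^\alpha\|^2\le\delta^2:=2M^2\Big(\rho^m+\frac{\sqrt{d_S/n}}{1-\rho}\Big).$$

*Proof.* By (b), $\Phi_w^\alpha$ is $\rho$-Lipschitz on $\mathcal K$. The first claim follows from (c) and (7.2), by induction on the depth.

Let $e_k$ be the supremum over $v$ of the mean error of a pilot of depth $k$. Then $e_0\le M$, and (d) with (7.1) gives $e_k\le M\sqrt{d_S/n}+\rho e_{k-1}$. The error never exceeds $2M$, so its second moment is at most $2Me_k$. ∎

Let $\psi$ be holomorphic and bounded by $M$ on $\mathcal N$. Cauchy's estimate on polydiscs of radii $\varepsilon_0/k$ bounds its multilinear derivatives:

$$\tfrac1{k!}\|D^k\psi(g)\|\le A^k,\qquad A:=\mathrm eM/\varepsilon_0,\qquad g\in\mathcal K,\ k\ge1.\tag{7.6}$$

**Lemma 8 (Newton series with random nodes).** *Let $g\in\mathcal K$, and let $\pi_1,\pi_2,\dots$ be i.i.d. in $\mathcal K$ with $A\,\mathbb E\|g-\pi_1\|<1$. Then*

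$$\psi(g)=\sum_{k\ge0}\frac1{k!}\,\mathbb E\Big[D^k\psi\Big(\sum_{l=1}^{k+1}\lambda_l\pi_l\Big)(g-\pi_1,\dots,g-\pi_k)\Big],$$

*where in the $k$-th term $\lambda$ is uniform on the simplex and independent of the $\pi_l$.*

*Proof.* For points $x_l\in\mathcal K$, define the divided differences

$$\psi[x_1,\dots,x_{k+1}]=\int_{1\ge s_1\ge\dots\ge s_k\ge0}D^k\psi\Big(x_1+\sum_{l=1}^ks_l(x_{l+1}-x_l)\Big)ds .$$

Integration in the last variable gives

$$\psi[\pi_1,\dots,\pi_k,g]=\psi[\pi_1,\dots,\pi_{k+1}]+\psi[\pi_1,\dots,\pi_{k+1},g](\,\cdot\,,g-\pi_{k+1}).$$

Set $R_k=\psi[\pi_1,\dots,\pi_k,g](g-\pi_1,\dots,g-\pi_k)$. Then $R_0=\psi(g)$, and the $k$-th term of the series equals $\mathbb E(R_k-R_{k+1})$. By (7.6) and independence, $\mathbb E\|R_k\|\le(A\,\mathbb E\|g-\pi_1\|)^k\to0$. ∎

**Lemma 9.** *For $x>0$ and $k\ge0$, it holds $\sum_{|\tau|=k}x^{\ell(\tau)}\le(1+\sqrt x)^{2k}$.*

*Proof.* For $k\ge1$, the contour path of a pattern with $\ell$ leaves has $\ell$ ascents and $\ell$ descents. Their lengths form two compositions of $k$, which determine the pattern. There are thus at most $\binom k\ell^2$ such patterns, and $\sum_\ell\binom k\ell^2x^\ell\le(1+\sqrt x)^{2k}$. ∎

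### 7.2. Proof of Theorem 1

Choose $m$, $n\le Cd_S$ and $\eta$ such that

$$4\delta(A/\rho)^2\le\sigma,\qquad4M\eta/\varepsilon_0=\rho\sigma .\tag{7.7}$$

Let $\pi_j^\alpha,\pi_j^{+,\alpha},\bar\pi_i^\alpha\in\mathcal K$ be the values of $g^\alpha$ on $\mathcal P_j,\mathcal P_j^+,\overline{\mathcal P}_i$. For a leaf $j$ and an interior vertex $i$, define

$$
\Xi_j^\alpha=\pi_j^{+,\alpha}-\pi_j^\alpha,\qquad\Xi_i^\alpha=\frac1{k_i!}D^{k_i}\Phi^\alpha_{v_i}(\bar\pi_i^\alpha)\big((\Xi^\alpha_l)_{l\text{ child of }i}\big).
$$

At the root, $\Psi$ replaces $\Phi^\alpha_{v_i}$, and the result is called $\Xi_\tau^\alpha$. We abbreviate $\ell=\ell(\tau)$.

*Step 1: bounds on $\Xi_\tau^\alpha$.* We claim that

$$
\|\Xi_\tau\|_{L^2}\le M\rho^{|\tau|}\sigma^\ell,\qquad\|\Xi_\tau^\alpha-\Xi_\tau\|_{L^2}\le C2^{-\widetilde r\alpha}(1+|\tau|)\rho^{|\tau|}\sigma^\ell.\tag{7.8}
$$

For $|\tau|=0$ this follows from Lemmas 6 and 7, so let $|\tau|\ge1$. Put $A_i=\rho$ if $i$ is a nonroot vertex with one child, and $A_i=A^{k_i}$ at the other interior vertices. By (b) and (7.6), the multilinear map at $i$ has norm at most $A_i$.

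Over the interior vertices, $\sum_ik_i=|\tau|$ and $\sum_i(k_i-1)=\ell-1$. Hence the root and the vertices with $k_i\ge2$ have at most $2\ell$ children altogether, and

$$\prod_iA_i\le\rho^{|\tau|}(A/\rho)^{2\ell}.$$

Given the histories $v_i$, the leaf variables $\|\Xi_j^\alpha\|+\|\Xi_j\|$ are independent. By Lemma 7, each has $L^2$ norm at most $4\delta$. With (7.7), this proves the first bound.

For the second bound, pass from level $\alpha$ to level $\infty$ one vertex at a time. By Lemma 7, a leaf changes by at most $C2^{-\widetilde r\alpha}$. By (c), (7.6) and Lemma 7, the map at an interior vertex changes by at most

$$\Big(A^{k_i}+(k_i+1)A^{k_i+1}\frac M{1-\rho}\Big)2^{-\widetilde r\alpha}\le C(k_i+1)A_i\,2^{-\widetilde r\alpha}.$$

The total change is at most $C2^{-\widetilde r\alpha}(1+|\tau|)(4\delta)^{\ell-1}\prod_iA_i$ in $L^2$, which proves (7.8).

*Step 2: from differences to derivatives.* Let $|\tau|\ge1$. Give each nonroot vertex $j$ a complex step $h_j$, with $|h_j|<h_*:=\varepsilon_0/(2M|\tau|)$. Define

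$$g_i=\bar\pi_i^\alpha+\sum_{j\text{ child of }i}h_j(x_j-\bar\pi_i^\alpha).$$

Here $x_j$ is $\pi_j^\alpha$, $\pi_j^{+,\alpha}$ or $\Phi^\alpha_{v_j}(g_j)$, according to the three cases of (3.1). By induction, $\|x_j\|\le M$ and $g_i\in\mathcal N$. Therefore

$$\mathcal F(\mathbf h)=\sum_{\mathbf b}(-1)^{\ell-|\mathbf b|}\Psi(g_o)$$

is holomorphic and bounded by $2^\ell M$. By (7.2), $\mathcal F(h,\dots,h)$ is the sum in (3.2) with exact minimizers.

If some $h_j$ is zero, then $g_o$ does not depend on the switches at or below $j$. There is at least one such switch, so $\mathcal F$ vanishes. Thus $\mathcal F$ is divisible by $\prod_jh_j$.

To find the coefficient of this monomial, differentiate $\Phi^\alpha_{v_i}(g_i)$ once, at zero, in the step of each child of $i$. The result is

$$D^{k_i}\Phi_{v_i}^\alpha(\bar\pi_i^\alpha)\big((x_j-\bar\pi_i^\alpha)_j\big).$$

Its arguments depend on disjoint groups of steps and switches. The remaining derivatives and differences act on each argument separately, and they annihilate $\bar\pi_i^\alpha$. By induction, the coefficient is $(\prod_ik_i!)\,\Xi_\tau^\alpha$.

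By (7.7), the step in (3.2) satisfies $h\le h_*/2$. Cauchy's estimate for $h\mapsto\mathcal F(h,\dots,h)$, together with the solver tolerance, gives

$$
\|\Delta^{\rm stoc}[u^{\alpha,\tau}]-\Xi_\tau^\alpha\|\le2^{\ell+1}M\,h\,h_*^{-1-|\tau|}+2^\ell h\le2M\,2^{-\widetilde r\alpha}(\rho\sigma)^{1+|\tau|}.
$$

For $|\tau|=0$ only the solver error is present, and the same final bound holds. Since $\ell\le|\tau|$, this estimate and (7.8) prove (4.1). They also show that $\sum_\alpha\boldsymbol\Delta[u^{\alpha,\tau}]=\Xi_\tau$ in $L^2$.

*Step 3: the sum over patterns.* Consider a nonroot interior vertex $j$ whose parent has history $v$, and let $\tau'$ be the pattern rooted at $j$. The conditional mean of $\Xi_j$ depends only on $v$ and $\tau'$; call it $\mu_v(\tau')$. Step 1 gives $\|\mu_v(\tau')\|\le\rho^{|\tau'|}\sigma^{\ell(\tau')}$, so by Lemma 9 the sums below converge absolutely.

Let $\bar g_v$ be the mean of $g(\mathcal P)$ for a pilot $\mathcal P$ of depth $m+1$ at $v$. We claim that

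$$\sum_{|\tau'|\ge1}\mu_v(\tau')=g_v-\bar g_v.\tag{7.9}$$

Both sides vanish for $|v|\ge T$. Assume (7.9) for all one-stage extensions of $v$, and let $j$ have $k\ge1$ children. Condition on $w=v_j$, on the weights $\lambda$ of $\overline{\mathcal P}_j$, and on its $k+1$ pilots. Denote their values by $\pi_1,\dots,\pi_{k+1}$, the first $k$ belonging to the children.

The $k$ arguments of $\Xi_j$ are then independent. The $l$-th has mean $\bar g_w-\pi_l$ if that child is a leaf, and mean $\mu_w(\tau'')$ if it carries a pattern $\tau''$ with $|\tau''|\ge1$. By the induction hypothesis, these means add up to $g_w-\pi_l$. By multilinearity, the patterns in which $j$ has $k$ children contribute

$$\frac1{k!}\,\mathbb E\Big[D^k\Phi_w\Big(\sum_l\lambda_l\pi_l\Big)(g_w-\pi_1,\dots,g_w-\pi_k)\Big].$$

Since $A\delta<1$, Lemma 8 applies conditionally on $w$. The sum over $k\ge1$ is therefore $\mathbb E_v\Phi_w(g_w)-\mathbb E\,\Phi_w(\pi_1)=g_v-\bar g_v$, which proves (7.9).

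The same computation at the root includes the term $k=0$. It gives $\sum_\tau\mathbb E\,\Xi_\tau=\Psi(g_\emptyset)=u_0$.

*Step 4: the work.* A surplus involves at most $2^{\ell+1}$ trees. Each has at most $C(1+|\tau|)n^{m+1}$ nodes, and depth at most $|\tau|+m+1$.

In the norms weighted by the node probabilities, Young's inequality bounds the linear part of the control-to-state map by $\|B\|\sum_{t=1}^Ta^t$. So the reduced functional is $\nu$-strongly convex, and its gradient has the admissible Lipschitz constant $\nu+L\|B\|^2(\sum_{t=1}^Ta^t)^2$. Its gradient at zero has norm at most $C(|\tau|+m+1)^{1/2}$.

Gradient descent thus converges linearly at an admissible rate. The root has probability one, so $C\alpha(1+|\tau|)^3$ iterations reach the tolerance $h^{1+|\tau|}$. Each iteration takes one state step and one adjoint step per node. This proves (4.2). ∎

### 7.3. Proofs of Theorem 2 and Corollary 3

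*Proof of Theorem 2.* A pattern with $|\tau|\ge1$ has $|\tau|+1-\ell$ interior vertices. Hence

$$p_\tau=q_0^\ell\rho^{|\tau|+1-\ell}\omega^{\ell-1}=\frac\rho\omega\,\rho^{|\tau|}\sigma^\ell,$$

while the trivial pattern has probability $q_0$. By Theorem 1, each summand of (4.4) has mean $u_0$. Its second moment is

$$
\sum_{\alpha,\tau}\frac{\Delta E_{\alpha,\tau}^2}{p_\alpha p_\tau}\le C\sum_\alpha2^{-(\widetilde r-\widetilde\gamma/2)\alpha}\sum_\tau(1+|\tau|)^2\rho^{|\tau|}\sigma^\ell ,
$$

and its expected work is

$$
\sum_{\alpha,\tau}p_\alpha p_\tau\Delta W_{\alpha,\tau}\le Cd_S^{m+1}\sum_\alpha\alpha2^{-(\widetilde r-\widetilde\gamma/2)\alpha}\sum_\tau(1+|\tau|)^4\rho^{|\tau|}(2\sigma)^\ell .
$$

These series converge by Assumption 2, Lemma 9 and (4.3). The summands are independent, so the variance of their average is at most $C/N$. ∎

*Proof of Corollary 3.* Take $\theta,c_0,c_1$ from Step 4 of Lemma 6. At a state $y$, the optimal control $u^*$ satisfies $\|y+Bu^*\|\le\theta(\|y\|+\|P\|c_0)$. Since $a\theta<1$, there is $\widehat R\ge L_0$ such that

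$$a(R_x+1+L_0)\le\widehat R,\qquad R_x:=\theta(\widehat R+\|P\|c_0).$$

At each stage, compute $\mathcal M_N$ from the current history and state $y$, with $L_0$ enlarged to $\widehat R$. Apply $\hat u=\mathcal M_N$ if $\|y+B\mathcal M_N\|\le R_x+1$, and $\hat u=0$ otherwise. All states then stay bounded by $\widehat R$.

In the second case, $\|B(\mathcal M_N-u^*)\|\ge1$ and $\|u^*\|\le C$. So in both cases $\|\hat u-u^*\|\le C\|\mathcal M_N-u^*\|$.

By telescoping the Bellman equation, the excess cost is the expected sum of the one-stage optimality gaps. Each gap is at most $\frac12(\nu+c_1\|B\|^2)\|\hat u-u^*\|^2$. The total is at most $CT/N$, and we take $N=\lceil C/\varepsilon\rceil$. ∎

### 7.4. Proof of Theorem 4

We use the stage-independent spaces of Lemma 6. The inequalities $ar'<s$ and $r'\le r_0/4$ in its proof leave a margin. Hence, by Assumption 4 and Cauchy's estimate, there is $r_1>0$ such that

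$$x+\phi_t(z)\in\mathcal O(R+L_0,r_0/2),\qquad S_t^\alpha(z)(x+\phi_t(z))\in\mathcal Z$$

for $x\in\mathcal O(R,r)$ and complex $|z|_\infty<r_1$. With transposes in place of adjoints, $\Phi^\alpha_{t,z}$ is therefore holomorphic in $z$. It is bounded on $\mathcal N$ and satisfies (c), with a larger constant.

Let $\mathcal A_t^{\alpha,\beta}$ be the Gauss average of $\Phi^\alpha_{t,\varsigma\zeta}$, with $\beta$ nodes per variable. It satisfies (a) and (b), and

$$u^{\alpha,\boldsymbol\beta}=\Psi\circ\mathcal A_1^{\alpha,\beta_1}\circ\dots\circ\mathcal A_T^{\alpha,\beta_T}(0).$$

Write $\partial_\alpha,\partial_\beta$ for backward differences, and let $\varsigma_1=\varsigma/r_1\le1/2$. The rules $\beta$ and $\beta-1$ agree on polynomials of total degree $2\beta-3$. Taylor expansion in $z$ then gives, on $\mathcal N$ and for differenced indices at least 2,

$$
\|\partial_\alpha\mathcal A\|\le C2^{-\widetilde r\alpha},\qquad\|\partial_\beta\mathcal A\|\le C\varsigma_1^{2(\beta-1)},\qquad\|\partial_\alpha\partial_\beta\mathcal A\|\le C2^{-\widetilde r\alpha}\varsigma_1^{2(\beta-1)}.
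$$

Set $\bar\rho=(1+\rho)/2$ and $\mathcal N'=\{g:\operatorname{dist}(g,\mathcal K)\le\varepsilon_1\}$. For small $\varepsilon_1>0$ and $0<\varepsilon_2\le(1-\bar\rho)\varepsilon_1$, Cauchy's estimate has the following consequence. A holomorphic map that is within $\varepsilon_2$ of some $\mathcal A_t^{\alpha,\beta}$ on $\mathcal N$ is $\bar\rho$-Lipschitz on $\mathcal N'$, and maps $\mathcal N'$ into itself. For small $c>0$, this applies to

$$
\Theta_t=(1-s_0\partial_\alpha)(1-s_t\partial_\beta)\mathcal A_t^{\alpha,\beta_t},\qquad|s_0|<c\,2^{\widetilde r\alpha},\quad|s_t|<c\,\varsigma_1^{-2(\beta_t-1)},
$$

where $s_t$ is omitted if $\beta_t=1$. For small $\varsigma$, the radii of the $s_t$ exceed one. If $\alpha=1$ or $c2^{\widetilde r\alpha}\le1$, we omit $s_0$ and treat the spatial levels separately, which changes only the constant.

The function $\mathcal U(\mathbf s)=\Psi\circ\Theta_1\circ\dots\circ\Theta_T(0)$ is bounded and holomorphic. Its mixed difference between $0$ and $1$ is $\pm\boldsymbol\Delta[u^{\alpha,\boldsymbol\beta}]$. If $\boldsymbol\beta\ne\mathbf 1$, subtract from $\mathcal U$ its restriction to $s_{t(\boldsymbol\beta)}=0$. The mixed difference is unchanged, and by contraction the new function is bounded by $C\bar\rho^{\,t(\boldsymbol\beta)}$. By the Schwarz lemma, each difference contributes a factor of at most 2 divided by the radius. This proves (4.5).

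The averages $\mathcal A_t^{\alpha,\beta}$ converge uniformly on $\mathcal K$ to the exact Bellman maps. So $u^{\alpha,\boldsymbol\beta}\to u_0$, and for small $\varsigma$ the surpluses sum absolutely to $u_0$.

Put $\chi=\widetilde\gamma/(\widetilde r+\widetilde\gamma)$ and $w_{\boldsymbol\beta}=\prod_t\beta_t^{N_0+1}$. The problems in one surplus have total size at most $CT2^{\widetilde\gamma\alpha}w_{\boldsymbol\beta}$. Grouping the multi-indices by $t(\boldsymbol\beta)$,

$$
\sum_{\boldsymbol\beta}e_{\boldsymbol\beta}^\chi w_{\boldsymbol\beta}^{1-\chi}\le\sum_{t\ge0}\Big(\bar\rho^{\,\chi}\sum_{k\ge1}k^{N_0+1}(C_1\varsigma)^{2\chi(k-1)}\Big)^t .
$$

The inner sum tends to one as $\varsigma\to0$. For small $\varsigma_0$, the right-hand side is thus bounded independently of $T$. As in [16], we select the indices by profit:

$$\mathcal I=\big\{(\alpha,\boldsymbol\beta):\ 2^{(\widetilde r+\widetilde\gamma)\alpha}\le\Lambda\,e_{\boldsymbol\beta}/w_{\boldsymbol\beta}\big\}.$$

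Summing the geometric series in $\alpha$ first, we find a total size of at most $CT\Lambda^\chi$ and an error of at most $C\Lambda^{\chi-1}$. It remains to take $\Lambda=(C/\varepsilon)^{1/(1-\chi)}$. ∎

### 7.5. Proof of Theorem 5

In (5.1), every cost-to-go gradient has the form $g(x)=Gx$ with $G\in[0,1]$. The Bellman maps become

$$\Phi(G)=\tfrac14\big(\xi_t(\zeta_t)+Y(G)\big),\qquad\Psi(G)=-Y(G),\qquad Y(G)=\frac G{1+G}.$$

On $[0,1]$ we have $\frac14\le Y'\le1$ and $Y''\le-\frac14$.

We randomize the cost. Let each $\xi_t$ be constant on $K$ equal intervals, with all values independent and uniform on $\{1,3\}$. Denote the corresponding expectation by $\mathbb E_\xi$. Set $\overline G_T=0$ and $\overline G_t=\frac14(2+Y(\overline G_{t+1}))$. Since $\mathbb E_\xi|\int\xi_t-2|\le K^{-1/2}$, contraction gives

$$\mathbb E_\xi|u_0+Y(\overline G_0)|\le K^{-1/2}.\tag{7.10}$$

Fix a tree $\mathcal T$ and delete its nodes beyond depth $T$. At a node $i$ of depth $t$, let $G_i$ be the value given by (7.2), and set $e_i=Y(\overline G_t)-\mathbb E_\xi Y(G_i)$. A terminal node has $e_i=0$ if $t=T$, and $e_i\ge1/3$ if $t<T$.

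Suppose that $i$ has children $j$, with weights $p_j$ and noise values $\zeta^j$, and put $\chi_i=\sum_jp_j^2$. The variables $\xi_{t+1}(\zeta^j)$ have mean two, variance one and nonnegative correlations. They are independent of the $G_j$, which involve only later stages. Therefore

$$\overline G_t-\mathbb E_\xi G_i=\tfrac14\sum_jp_je_j,\qquad\operatorname{Var}_\xi G_i\ge\tfrac1{16}\chi_i .$$

Concavity gives $\mathbb E_\xi Y(G_i)\le Y(\mathbb E_\xi G_i)-\frac18\operatorname{Var}_\xi G_i$. By induction from the terminal nodes, all $e_i$ are nonnegative and

$$e_i\ge\tfrac1{16}\sum_jp_je_j+\tfrac1{128}\chi_i .$$

Let $I_0,I_1,\dots$ be the random walk that starts at the root, follows the weights, and stays at the terminal node it reaches. Put $\chi_i=1$ at terminal nodes. For every $t<T$, we obtain

$$e_{\rm root}\ge\tfrac1{128}\,16^{-t}\,\mathbb E\chi_{I_t}.$$

By Jensen's inequality, $\chi_i\ge\exp(-\mathcal H_i)$, where $\mathcal H_i=-\sum_jp_j\log p_j$ and $\mathcal H_i=0$ at terminal nodes. The sum $\sum_{t<s}\mathbb E\mathcal H_{I_t}$ is the entropy of $(I_0,\dots,I_s)$, so it is at most $\log W(\mathcal T)$. A second application of Jensen's inequality gives $\frac1s\sum_{t<s}\mathbb E\chi_{I_t}\ge W(\mathcal T)^{-1/s}$. Hence

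$$\mathbb E_\xi u(\mathcal T)+Y(\overline G_0)=e_{\rm root}\ge\tfrac18\,16^{-s}\,W(\mathcal T)^{-1/s}.$$

This bias has the same sign for every tree. Average it with the coefficients $c_k$ and over the law of the family, using the convexity of $x\mapsto x^{-1/s}$. Then apply (7.10) and let $K\to\infty$. This proves the inequality of the theorem.

Accuracy $\varepsilon$ thus requires $W\ge(8\cdot16^s\varepsilon)^{-s}$ for all $s\le T$. The two consequences follow with $s=T$ and with $s=\lfloor\log(1/(8\varepsilon))/(2\log16)\rfloor$. ∎
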